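# Modeling Simple Genetic Algorithms by Tree Surgery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vose's theorem states that, as population size grows, the steady-state distribution of random heuristic search concentrates at the root of the minimum cost tributary of the fixed point graph. A short proof is given. It applies the Markov chain tree theorem directly to the finite-population model and compares spanning trees by changing a bounded number of edges. The only probability estimate required is the one for a single generation. The argument also gives the exponential order of every steady-state probability.

**Keywords**

Random heuristic search, Markov chain tree theorem, steady-state distribution.

## 1. Introduction

Nix and Vose (1992) modeled the simple genetic algorithm (GA) as a Markov chain and showed that its steady-state distribution, for large populations, lies near the fixed points of the infinite-population model. Vose (1995, Theorem 6.3) determined which fixed point is selected. It is the root of the cheapest spanning intree in a weighted graph on the stable fixed points.

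His proof first uses a normal approximation and the stable manifold theorem to show that little time is spent near unstable fixed points. It then builds an auxiliary chain on neighborhoods of the fixed points and estimates its transitions by summing over paths of every length. The tree formula for steady states is applied to this auxiliary chain.

The auxiliary chain goes back to Wentzell and Freidlin (1970), who treated diffusions (see Freidlin & Wentzell, 1998, Chapter 6). The closest general result is Kifer's (1990) discrete-time version of their theory. That route needs no normal approximation, but it does need large deviation bounds for trajectories, estimates of hitting times, and a way back from the auxiliary chain to the original one. Puhalskii (2021) avoids hitting times. He starts from a large deviation principle for trajectories, passes to subsequential limits of the steady states, and identifies the limits through balance equations.

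When the state space is fixed and only the noise vanishes, a more direct method is available: spanning trees of the whole chain are compared by cutting and adding edges. Such *tree surgery* is standard in evolutionary game theory (Kandori, Mailath, & Rob, 1993; Young, 1993). A growing population presents an obstacle. The logarithm of each transition probability is estimated with an error, and over the edges of a spanning tree these errors overwhelm the quantity sought. The number of trees is also too large to neglect.

The contribution of this paper is the observation that only a *bounded* number of edges need be changed, however large the population. All other edges cancel exactly, and the change can be undone in only polynomially many ways. No auxiliary chain, hitting time, or limit theorem for trajectories is then needed. I know of no earlier proof along these lines. The limiting formula is that of Freidlin and Wentzell, and other borrowed ideas are credited where they appear.

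One hypothesis needs comment. Vose words his theorem for "ergodic and normal" heuristics. His proof relies on his Lemma 3.2 and Theorem 3.3, both of which assume that the heuristic maps the simplex into its interior, as it does for a GA with positive mutation. That assumption implies ergodicity, and it is stated explicitly here. The Appendix shows that the theorem is false if it is replaced by ergodicity alone.

## 2. Random Heuristic Search

This section fixes the notation and hypotheses, following Vose (1995). A population drawn from a search space of $n$ elements is represented by its vector of proportions, a point of the simplex

$$\Lambda=\{\langle x_0,\dots,x_{n-1}\rangle : x_j\ge 0,\ \mathbf 1^Tx=1\}.$$

Given a *heuristic* $\mathcal G:\Lambda\to\Lambda$ and a population size $r$, the generation following $x$ consists of $r$ independent samples from the distribution $\mathcal G(x)$.

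Call $\mathcal G$ *positive* if $\mathcal G(x)_j>0$ for all $x$ and $j$. It is *normal* if the following conditions hold.

1. $\mathcal G$ is continuously differentiable, and every orbit $x,\mathcal G(x),\mathcal G^2(x),\dots$ converges.
2. At each fixed point $\omega$, the differential $d\mathcal G_\omega$, acting on the tangent space $\mathbf 1^\perp$, has no eigenvalue of modulus 1.
3. Some continuous *Lyapunov function* $\phi$ satisfies $\phi(\mathcal G(x))>\phi(x)$ whenever $\mathcal G(x)\ne x$.

Except in the counterexample, $\mathcal G$ is assumed positive and normal. Condition 2 makes the fixed points isolated, so their number $f$ is finite. A fixed point is *stable* if all its eigenvalues have modulus less than 1, and *unstable* otherwise. Two textbook consequences of linearization will be used; the Appendix recalls their proof.

- **(S)** A stable fixed point has arbitrarily small compact neighborhoods $W$ with $\mathcal G(W)\subset\operatorname{int}W$.
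- **(U)** If $B$ is a sufficiently small open ball about an unstable fixed point $\omega$, there are points arbitrarily near $\omega$ whose orbits leave $B$.

## 3. The Finite-Population Model

This section records the two classical facts that supply all the probability in the proof.

The populations of size $r$ form a set $S_r\subset\Lambda$ with at most $R=(r+1)^n$ elements. It becomes dense in $\Lambda$ as $r\to\infty$. The transition matrix on $S_r$ is

$$Q_{x,y}=r!\prod_j\frac{\mathcal G(x)_j^{\,ry_j}}{(ry_j)!}.$$

Its entries are positive, so it has a unique steady-state distribution $\pi$. For $x,y\in\Lambda$ put

$$\alpha_{x,y}=\sum_j y_j\ln\frac{y_j}{\mathcal G(x)_j},$$

where $0\ln0=0$. This relative entropy is nonnegative and vanishes exactly when $y=\mathcal G(x)$. Since $\mathcal G$ is positive, it is uniformly continuous on $\Lambda\times\Lambda$. The standard bound for multinomial probabilities (Cover & Thomas, 2006, Theorem 11.1.4) is

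$$R^{-1}e^{-r\alpha_{x,y}}\le Q_{x,y}\le e^{-r\alpha_{x,y}}\qquad(x,y\in S_r).\tag{1}$$

The *tail* of a directed edge $u\to v$ is $u$. For a finite set $E$ of edges, the *cost* $|E|$ is the sum of the $\alpha_{u,v}$ over $E$. If the edges join points of $S_r$, then $Q(E)$ denotes the product of the $Q_{u,v}$.

An *intree* rooted at $x$ is a finite directed graph in which $x$ has no outgoing edge, every other vertex has exactly one, and every vertex can reach $x$. Any finite graph in which every vertex can reach $x$ can be *pruned* to such an intree on the same vertices: at each vertex other than $x$, keep only the first edge of a shortest route to $x$.

THEOREM 3.1 (Markov chain tree theorem; see Freidlin & Wentzell, 1998, Lemma 6.3.1): *Let $Z_x$ be the sum of $Q(T)$ over all intrees $T$ that span $S_r$ and are rooted at $x$. Then $\pi_x$ is proportional to $Z_x$.*

PROOF: Consider the loopless graphs $E$ on $S_r$ that have one edge out of each vertex and a single cycle, which passes through $x$. Sum $Q(E)$ over them. Removing the cycle's edge out of $x$ shows that the sum is $Z_x\sum_{y\ne x}Q_{x,y}$. Removing its edge into $x$ shows that the sum is $\sum_{y\ne x}Z_yQ_{y,x}$. The equality of these is the steady-state equation. □

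## 4. The Fixed Point Graph

This section defines a function $V$ and locates its minimum. It will turn out that $V$ governs the size of $\pi$.

A *path* of length $k\ge1$ is a sequence $x_0,\dots,x_k$ in $\Lambda$, and its cost is $\alpha_{x_0,x_1}+\dots+\alpha_{x_{k-1},x_k}$. Let $\rho_{x,y}$ be the infimum of the costs of paths from $x$ to $y$. Then

$$0\le\rho_{x,y}\le\alpha_{x,y},\qquad \rho_{x,z}\le\rho_{x,y}+\rho_{y,z},\qquad \rho_{x,\mathcal G(x)}=0.$$

Moving the endpoints of a path affects at most two terms of its cost, so $\rho$ inherits uniform continuity from $\alpha$. For a finite set $E$ of edges, let $\rho(E)$ be the sum of the $\rho_{u,v}$ over $E$.

The *fixed point graph* is the complete directed graph on the stable fixed points, with edges weighted by $\rho$. Its spanning intrees are called *tributaries*. A *minimum cost tributary* is a tributary $t$ that minimizes $\rho(t)$. Let $m(\omega)$ be the least value of $\rho(t)$ among tributaries rooted at $\omega$, and define the continuous function

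$$V(x)=\min_{\omega\text{ stable}}\{m(\omega)+\rho_{\omega,x}\}.$$

(Stable fixed points exist by Lemma 5.1 below.)

LEMMA 4.1: *If every minimum cost tributary is rooted at $\omega^*$, then $\omega^*$ is the only minimizer of $V$.*

PROOF: By hypothesis, $m(\omega)>m(\omega^*)=V(\omega^*)$ for every stable $\omega\ne\omega^*$. It therefore suffices to show that $\rho_{\omega^*,x}>0$ for $x\ne\omega^*$. Choose a neighborhood $W$ of $\omega^*$ as in (S), with $x\notin W$. Every path from $\omega^*$ to $x$ has a step in the compact set $W\times(\Lambda\setminus\operatorname{int}W)$. On that set $\alpha$ is positive, and hence bounded away from zero. □

## 5. Unstable Fixed Points

This section shows that an intree gains nothing by using unstable fixed points, or any other additional vertices. Both lemmas are deterministic and have counterparts in Freidlin and Wentzell (1998, Section 6.4). The reattachment used in the second also appears at the end of Vose's proof.

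LEMMA 5.1: *For every $x\in\Lambda$ there is a stable fixed point $s(x)$ with $\rho_{x,s(x)}=0$.*

PROOF: The set $Y=\{y:\rho_{x,y}=0\}$ is nonempty, compact, and mapped into itself by $\mathcal G$. Hence every maximizer of $\phi$ on $Y$ is a fixed point. Suppose such a maximizer $\omega$ were unstable.

Choose a ball $B$ as in (U), so small that $\mathcal G(\overline B)$ contains no fixed point other than $\omega$. Take points $y_k\to\omega$ in $B$ whose orbits leave $B$, and let $z_k$ be the first point outside $B$ on the orbit of $y_k$. Along a subsequence, $z_k$ converges to a point $z\in\mathcal G(\overline B)\setminus B$, which is not fixed. Taking limits in

$$\rho_{x,z_k}\le\rho_{x,y_k},\qquad\phi(z_k)\ge\phi(y_k)$$

gives $z\in Y$ and $\phi(z)\ge\phi(\omega)$. Thus $z$ is a maximizer that is not fixed, a contradiction. □

LEMMA 5.2: *Let $E$ be a finite set of edges between points of $\Lambda$, along which every stable fixed point can reach $x$. Then $\rho(E)\ge V(x)$.*

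PROOF: Discard the vertices that cannot reach $x$, and prune to an intree rooted at $x$.

Let $v\ne x$ be a vertex that is not a stable fixed point, and let $p$ be its parent. At most one child of $v$ lies on the route from $s(v)$ to the root. Redirect that child, if there is one, to $p$. Redirect the other children to $s(v)$, and delete $v$. The vertex $s(v)$ still reaches the root, so every remaining vertex does, and the result is an intree. Its $\rho$-value has not increased, because

$$\rho_{u,p}\le\rho_{u,v}+\rho_{v,p}\qquad\text{and}\qquad\rho_{u,s(v)}\le\rho_{u,v}.$$

Repeat until only $x$ and the stable fixed points remain.

If $x$ is a stable fixed point, the result is a tributary, with $\rho$-value at least $m(x)\ge V(x)$. Otherwise, let $\omega$ be the child of $x$ on the route from $s(x)$, and redirect the other children of $x$ to $s(x)$. Again the $\rho$-value does not increase. What remains is a tributary rooted at $\omega$ together with the edge $\omega\to x$, and its $\rho$-value is at least $m(\omega)+\rho_{\omega,x}\ge V(x)$. □

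## 6. Asymptotic Approximation

This section carries out the surgery. The first lemma finds the edges to be cut, and the second builds their replacement. Their compactness steps play the roles of Vose's Lemmas 6.1 and 6.2.

LEMMA 6.1: *For each $\varepsilon>0$ there is a $K$ such that the following holds for all large $r$. Every intree $T$ spanning $S_r$, with any root $x$, contains a set $C$ of at most $K$ edges with $|C|\ge V(x)-\varepsilon$.*

PROOF: About the fixed points $\omega$, stable or not, choose disjoint open balls $B_\omega$ such that $\rho_{\omega,u}$ and $\rho_{u,\omega}$ are less than $\varepsilon/(2f)$ for $u\in B_\omega$. Let $B$ be their union. Take $r$ large enough that $S_r$ meets each ball.

Long paths outside $B$ are expensive. Indeed, the open sets

$$\{(u,v):\ \phi(v)-\phi(u)+k\,\alpha_{u,v}>1/k\},\qquad k=1,2,\dots$$

increase with $k$. They cover the compact set $(\Lambda\setminus B)\times\Lambda$, since on that set $\alpha_{u,v}=0$ implies $\phi(v)>\phi(u)$. So one of them covers it; fix that $k$. Suppose a path of length $L$ has all its points after the first outside $B$. Summing over its last $L-1$ steps shows that its cost is at least

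$$(L-1)/k^2-(\max\phi-\min\phi)/k.$$

Fix $L$ so that this exceeds $\max V$, and put $K=fL$.

The *depth* of a vertex of $T$ is the number of edges on its route to $x$. For each fixed point $\omega$, let $v_\omega$ be a vertex of least depth in $B_\omega$. Walk along $T$ from $v_\omega$, and stop at $x$ or at the first later vertex in $B$, whichever comes first. Call the endpoint $e_\omega$. (If $v_\omega=x$, the walk is empty.) If one of these $f$ walks has more than $L$ edges, its first $L$ edges serve as $C$.

Otherwise let $C$ be the union of the walks, which has at most $K$ edges. Enlarge $C$ to a set $E$ by adding, for each $\omega$,

- the edge $\omega\to v_\omega$, and
- if $e_\omega\ne x$, the edge $e_\omega\to\omega'$, where $B_{\omega'}$ is the ball containing $e_\omega$.

In the second case,

$$\operatorname{depth}(v_{\omega'})\le\operatorname{depth}(e_\omega)<\operatorname{depth}(v_\omega).$$

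By induction on the depth of $v_\omega$, every fixed point $\omega$ reaches $x$ along $E$. At most $2f$ edges were added, so Lemma 5.2 gives $V(x)\le\rho(E)\le|C|+\varepsilon$. □

LEMMA 6.2: *For each $\varepsilon>0$ and each $K$ there is an $N$ such that the following holds for all large $r$. If $y\in S_r$ and $X\subset S_r$ has at most $K$ elements, there is an intree $H$ rooted at $y$ whose vertices lie in $S_r$, include $X$, and number at most $N$, and for which $|H|\le V(y)+\varepsilon$.*

PROOF: Put $\eta=\varepsilon/(K+f)$. Any $u,v\in\Lambda$ are joined by a path of cost less than $\rho_{u,v}+\eta/2$. By continuity, the same intermediate points serve for all nearby pairs. By compactness, the paths may therefore be chosen with length at most some $\ell$ independent of $u$ and $v$. Fix a map that rounds each point of $\Lambda$ to a nearest point of $S_r$. For large $r$, rounding changes the cost of every path of length at most $\ell$ by less than $\eta/2$.

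Choose a tributary $t$, with root $\omega$, such that $\rho(t)+\rho_{\omega,y}=V(y)$. Add to it the edge $\omega\to y$ and the edges $u\to s(u)$ for $u\in X$. The resulting graph has at most $K+f$ edges and $\rho$-value $V(y)$, and each of its vertices reaches $y$. Replace each edge by its rounded path, and prune. Rounding fixes $y$ and the points of $X$, so this gives the required $H$, with $N=(K+f)(\ell+1)$. □

THEOREM 6.3: *Let $\mathcal G$ be positive and normal. As $r\to\infty$, uniformly in $x\in S_r$,*

$$\pi_x=\exp\{-r\,(V(x)-\min V+o(1))\}.\tag{2}$$

*If the minimum cost tributary is unique, or more generally if all minimum cost tributaries have the same root, then $\pi$ converges to point mass at that root.*

PROOF: Fix $\varepsilon>0$. Take $K$ from Lemma 6.1, and take $N$ from Lemma 6.2 applied with $K+1$. Let $r$ be large and fix $x,y\in S_r$.

Given a spanning intree $T$ rooted at $x$, choose $C$ by Lemma 6.1. Let $X$ consist of $x$ and the tails of the edges in $C$, and choose $H$ by Lemma 6.2. Let $D$ be the set of edges of $T$ whose tails are vertices of $H$, and put

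$$T'=(T\setminus D)\cup H.$$

In $T'$, the vertex $y$ has no outgoing edge and every other vertex has one. From any vertex, the edges of $T$ lead to a vertex of $H$, because $H$ contains $x$. From the first such vertex, the edges of $H$ lead to $y$. Hence $T'$ is a spanning intree rooted at $y$.

The edges of $T\setminus D$ cancel from the ratio $Q(T)/Q(T')$. Since $C\subset D$, (1) gives

$$\frac{Q(T)}{Q(T')}=\frac{Q(D)}{Q(H)}\le R^Ne^{-r(|C|-|H|)}\le R^Ne^{-r(V(x)-V(y)-2\varepsilon)}.$$

The tree $T$ can be recovered from $T'$ and $D$: it consists of $D$ and those edges of $T'$ whose tail is neither $x$ nor the tail of an edge in $D$. As $D$ has at most $N$ edges, at most $R^{2N}$ trees $T$ give the same $T'$. Summing over $T$ and applying Theorem 3.1 yields

$$\pi_x\le R^{3N}e^{-r(V(x)-V(y)-2\varepsilon)}\,\pi_y.$$

Because $N$ does not depend on $r$, the factor $R^{3N}$ is polynomial in $r$. So for all large $r$ and all $x,y\in S_r$,

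$$\pi_x\,e^{-rV(y)}\le e^{3r\varepsilon}\,\pi_y\,e^{-rV(x)}.$$

Let $\sigma=\sum_{z\in S_r}e^{-rV(z)}$. Summing the last inequality over $y$, and separately over $x$, shows that every $x\in S_r$ satisfies

$$e^{-3r\varepsilon}\le\sigma\,\pi_x\,e^{rV(x)}\le e^{3r\varepsilon}.$$

Moreover $\sigma=e^{-r(\min V+o(1))}$, since $V$ is continuous and $S_r$ has at most $R$ elements and becomes dense. As $\varepsilon$ was arbitrary, (2) follows.

Finally, let $\omega^*$ be the common root of the minimum cost tributaries, and let $U$ be an open neighborhood of it. By Lemma 4.1 and compactness, there is a $c>0$ with $V\ge\min V+c$ outside $U$. Therefore

$$\pi(\Lambda\setminus U)\le R\,e^{-r(c+o(1))}\longrightarrow0.\qquad\square$$

## 7. Conclusion

Vose's theorem follows from one operation on spanning trees. To move the root from $x$ to $y$, remove boundedly many edges of total cost at least $V(x)-\varepsilon$ and insert boundedly many of total cost at most $V(y)+\varepsilon$. The time spent near unstable fixed points never has to be estimated.

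The proof also shows that the convergence is exponentially fast in the population size, and formula (2) holds even when several tributaries tie. The method depends on the number of states growing subexponentially in $r$, so it does not replace the general theories cited in the introduction. For a particular GA with positive mutation, normality and uniqueness of the optimal root remain hypotheses to be checked, as they are in Vose (1995).

## Appendix

This appendix recalls the proof of the two linearization facts and explains why positivity belongs among the hypotheses.

PROOF OF (S) AND (U): By positivity, the fixed point $\omega$ is interior to $\Lambda$. Write $z=z_s+z_u$ according to the contracting and expanding subspaces of $A=d\mathcal G_\omega$. Choose $\eta>0$ and norms on these subspaces such that

$$\|Az_s\|\le(1-2\eta)\|z_s\|,\qquad\|Az_u\|\ge(1+2\eta)\|z_u\|,$$

and put $\|z\|=\max\{\|z_s\|,\|z_u\|\}$. For small $z$, we have $\mathcal G(\omega+z)=\omega+z'$ with $\|z'-Az\|\le\eta\|z\|$. Hence $\|z'_s\|\le(1-\eta)\|z\|$, which gives (S). If $\|z\|=\|z_u\|$, then $\|z'\|=\|z'_u\|\ge(1+\eta)\|z\|$, and iterating gives (U). □

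PROPOSITION (*Ergodicity alone does not suffice*): *There is a normal heuristic with exactly one stable fixed point $\omega^*$ whose chain is irreducible and aperiodic for every $r$, but for which $\pi$ does not converge to point mass at $\omega^*$.*

PROOF: Take $n=3$ and define

$$g(t)=\frac{2t}{1+40t},\qquad h(a)=\tfrac12\bigl(\max\{a-\tfrac34,0\}\bigr)^2,\qquad p(x)=g(x_2)+h(x_1),$$

$$\mathcal G(x)=\langle\tfrac12-p(x),\ \tfrac12,\ p(x)\rangle.$$

Then $0\le p<1/10$, and $\mathcal G$ is continuously differentiable. Its two fixed points have $x_1=1/2$ and $x_2\in\{0,1/40\}$. The eigenvalues are $0$ and $2$ at the first, and $0$ and $1/2$ at the second, which is $\omega^*$.

After one step $x_1=1/2$, and thereafter $x_2$ evolves under $g$. The identity

$$g(t)-\tfrac1{40}=\frac{t-\frac1{40}}{1+40t}$$

shows that it does so monotonically, so every orbit converges. The same identity, together with $h(a)<|a-\tfrac12|$ for $a\ne\tfrac12$, shows that $\phi(x)=-|x_1-\tfrac12|-|x_2-\tfrac1{40}|$ is a Lyapunov function. Thus $\mathcal G$ is normal.

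Every state moves to $\langle0,1,0\rangle$ with probability $2^{-r}$, and all components of $\mathcal G$ are positive there. Hence $Q^2$ has positive entries, and the chain is irreducible and aperiodic.

Let $P=\{x\in S_r:x_2>0\}$. From each of its states, the chain leaves $P$ with probability at least $(9/10)^r$. It can enter $P$ from outside only when $x_1>3/4$. Under $\pi$, the variable $rx_1$ is binomial with parameters $r$ and $1/2$, so Hoeffding's inequality gives $\pi\{x_1>3/4\}\le e^{-r/8}$. In steady state the flows into and out of $P$ are equal, and therefore

$$\pi(P)\,(9/10)^r\le e^{-r/8}.$$

Since $e^{1/8}>10/9$, it follows that $\pi(P)\to0$. Thus $\pi$ concentrates on the face $x_2=0$, which does not contain $\omega^*$. □
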